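# Stick-breaking and urn representations of kernel-dependent normalized inverse Gaussian priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the Dirichlet process, the normalized inverse Gaussian process and every other species sampling prior, the masses of disjoint sets are never positively correlated, however close the sets are. We construct a family of discrete priors that allows positive correlation and keeps explicit representations. It is indexed by a finite base measure and a bounded, symmetric, non-negative kernel. For every such kernel we give a stick-breaking construction in which each piece of the stick is shared between a new atom and the earlier ones. We prove that its law is the de Finetti measure of an urn driven by a vertex-reinforced jump process. Given the latent paths of this urn, the posterior belongs to the same family, with the same kernel. The finite-dimensional densities are elementary on every partition for which the kernel is constant between distinct cells, and general kernels are limits of this case. For a non-atomic base measure, the prior is a species sampling model only when the kernel is almost everywhere constant. The zero kernel, with an inverse Gaussian scale, gives the normalized inverse Gaussian process and the stick-breaking representation of Favaro, Lijoi and Prünster.

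*Key words and phrases:* Bayesian nonparametrics; Conjugacy; Normalized inverse Gaussian process; Pólya urn; Stick-breaking representation; Vertex-reinforced jump process.

## 1 Introduction

### 1.1 Bayesian nonparametrics and the geometry of the sample space

The Dirichlet process is useful because it can be described in several ways: by its finite-dimensional densities [12], by an urn [4] and by stick-breaking [27]. The normalized inverse Gaussian process [16] also has explicit densities, and Favaro, Lijoi and Prünster [11] found its stick-breaking representation, in which the proportions are dependent. Their argument rests on the size-biased sampling theorem of [20], and was extended to homogeneous normalized random measures in [10]. One of their stated aims was to use the process as a building block for models with dependence.

All these priors are species sampling models: their atoms are independent draws from a base distribution $P_0$, independent of the weights. For non-atomic $P_0$ and disjoint sets $A,A'$ it follows that

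$$\operatorname{Cov}\{P(A),P(A')\}=-\rho\,P_0(A)P_0(A'),$$

where $\rho$ is the probability of a tie. An observation therefore never favours its neighbours. Dependence among the proportions, as in [11, 13], does not change this.

We show that the construction of [11] extends to priors in which a kernel links the weights to the locations. Each of these priors has an explicit stick-breaking representation and an exact urn, and is conjugate once the latent paths of the urn are given.

### 1.2 General remarks and motivation

There are two familiar ways of introducing a similarity kernel. The first is to multiply a measure by a log-Gaussian field and normalize [14, 19]. This gives flexible correlations, but we know of no exact urn for the resulting priors. The second is to let each draw from a Pólya urn add a fixed measure spread around the value drawn. Exchangeability then essentially forces that measure to be a conditional distribution of $P_0$ given a sub-$\sigma$-field [26], which excludes ordinary smoothing kernels.

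Our urn avoids this obstruction by adding a *random* measure, namely the occupation measure of a short reinforced walk started at the value drawn. The walk is a version, on a Polish space, of the vertex-reinforced jump process [6]. We owe several ideas to the theory of that process on graphs.

- Sabot and Tarrès [23] found the time scale in which it is partially exchangeable, and identified its mixing measure with the sigma model of [9]. We quote their density, in the form given in [24], to prove Theorem 1.3.
- Elimination of vertices by Schur complements appears in [15, 25], and for the walk itself in [8]. Lemma 2.2 is its counterpart for a point of zero initial mass.
- Merging of equivalent vertices appears in [7].

Continuum limits of the nearest-neighbour process in one dimension are studied in [18, 22]. A nonparametric scheme based on edge reinforcement, without a similarity kernel, is given in [3]. For the zero kernel our construction reduces to the representation of Aldous and Pitman [2] (see also [21]), whose relevance to the normalized inverse Gaussian process is pointed out in [5]. In that case the urn is a form of the line-breaking construction of [1].

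The contribution of this paper is the stick-breaking construction for a general bounded kernel, its identification with the urn, and the resulting posterior and dependence theory. The theorem of [20] does not apply here, because the weights depend on the locations.

### 1.3 The stick-breaking representation and the main results

Let $\mathbb X$ be a Polish space, and let $\mu=cP_0$ with $c>0$ and $P_0$ a probability measure. A *kernel* is a bounded symmetric Borel function $\kappa:\mathbb X^2\to[0,\infty)$. It need not be continuous or positive definite. Put $k=1+\kappa$ and $\kappa Q(x)=\int\kappa(x,z)Q(dz)$, and define $kQ$ likewise. We write $\|\cdot\|$ for the supremum norm of a function and the total variation norm of a measure. Let $N_1,N_2,\dots$ be independent standard normal variables, so that $Z_n=N_n^{-2}$ is positive $1/2$-stable.

**Definition 1.1.** Set $R_0=1$ and draw $Y_1\sim P_0$. For $n\ge1$ put

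$$Q_n=\frac{\delta_{Y_n}+\sum_{j<n}p_j\,\kappa Q_j(Y_n)\,Q_j}{1+\sum_{j<n}p_j\,\kappa Q_j(Y_n)},\qquad \Pi_n=\sum_{j<n}p_jQ_j+R_{n-1}Q_n,\qquad B_n=\int k\Pi_n\,d\mu, \tag{1}$$

$$G_n=\frac{R_{n-1}}{B_n^2},\qquad V_n=\frac{G_n}{G_n+Z_n},\qquad p_n=V_nR_{n-1},\qquad R_n=R_{n-1}-p_n, \tag{2}$$

and draw $Y_{n+1}$ from $B_n^{-1}k\Pi_n(y)\,\mu(dy)$, using fresh randomness. We denote by $\mathcal K(\mu,\kappa)$ the law of

$$P=\sum_{n\ge1}p_nQ_n. \tag{3}$$

Thus the $n$th piece of the stick is shared between $Y_n$ and the earlier atoms, and new atoms are attracted by the mass already allocated. Since $c\le B_n\le c\|k\|$ and

$$\frac1{R_n}=1+\sum_{j\le n}\frac{N_j^2}{B_j^2}, \tag{4}$$

we have $R_n=O(1/n)$ almost surely. Hence $P$ is a discrete probability measure, and $|P(A)-\Pi_n(A)|\le R_n$ for all $A$.

The inverse Gaussian version is a scale mixture. Let $S$ have density $c(2\pi s^3)^{-1/2}e^{-(s-c)^2/(2s)}$, and let $P\mid S\sim\mathcal K(S^{-1/2}\mu,S\kappa)$. We call $P$ the *kernel normalized inverse Gaussian process*, written $\text{N-IG}(\mu,\kappa)$. The results on $\mathcal K$ apply to it conditionally on $S$.

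We now define the urn. A walk $\xi$ starts at $\xi_0\sim P_0$ and accumulates the measure

$$L_t=\mu+\int_0^t\delta_{\xi_u}\,du .$$

When at $x$, it makes a *hidden jump* into $dz$ at rate $\kappa(x,z)L_t(dz)$ and a *restart* into $dz$ at rate $L_t(dz)$. Jumps from a point to itself are allowed and recorded. The total rate is at most $\|k\|(c+t)$, so the walk does not explode. The restart times $\tau_1<\tau_2<\cdots$ form a Poisson process of rate $c+t$.

The *observations* are $X_1=\xi_0$ and $X_{n+1}=\xi_{\tau_n}$. Let $\mathcal F_n$ be generated by $\tau_n$ and the history on $[0,\tau_n)$. Given $\mathcal F_n$, the observation $X_{n+1}$ has law $L_{\tau_n}/(c+\tau_n)$. Generating $n$ observations takes at most $n\|k\|$ jumps on average.

A *stay* is an interval between consecutive jumps. The *length* of a stay at $x$ is the increase of $L_t\{x\}^2$ during it. The $n$th *excursion* is the list of sites and lengths of the stays from $X_n$ until the next restart.

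**Theorem 1.2.** *Let $\mu$ be any finite non-zero measure and $\kappa$ any kernel.*

*(i) The sequence $(X_n)$ is exchangeable, and its directing measure $P$ has law $\mathcal K(\mu,\kappa)$. Moreover, $\mathbb EP=P_0$, and $L_t(A)/(c+t)\to P(A)$ almost surely for each Borel set $A$.*

*(ii) Conditionally on $\mathcal F_n$, the law of $P$ is $\mathcal K(L_{\tau_n},\kappa)$.*

*(iii) Suppose that $\mu$ is non-atomic. Given $P$, the excursions are independent copies of the following Markov chain. It starts from $P$. A stay at $x$ has an exponential length with mean $2P\{x\}/kP(x)$. Independently of this length, the chain then moves into $dz$ with probability $\kappa(x,z)P(dz)/kP(x)$, or ends with probability $1/kP(x)$.*

As for the Dirichlet process, updating consists of adding mass to the base measure. Here the added mass also reaches points that resemble the observations.

For the next result, given a symmetric array $(\kappa_{ij})_{i\neq j}$ and $q\in(0,\infty)^d$, define the matrix $\Delta_q$ and the numbers $\Lambda_{ij}(q)$ by

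$$(\Delta_qv)_i=\sum_{j\ne i}\kappa_{ij}q_j(v_i-v_j),\qquad \Lambda_{ij}(q)=\frac{(\mu_iq_j-\mu_jq_i)^2}{2q_iq_j}.$$

**Theorem 1.3.** *Let $A_1,\dots,A_d$ be a Borel partition with $d\ge2$ and $\mu_i=\mu(A_i)>0$. Suppose that $\kappa$ equals a constant $\kappa_{ij}$ on $A_i\times A_j$ whenever $i\ne j$.*

*(i) Under $\mathcal K(\mu,\kappa)$, the vector $(P(A_i))_{i\le d}$ has, with respect to $dq_1\cdots dq_{d-1}$ on the simplex, the density*

$$\frac{\prod_i\mu_iq_i^{-3/2}}{c\,(2\pi)^{(d-1)/2}}\;\det(I+\Delta_q)^{1/2}\exp\Big\{-\sum_{i<j}(1+\kappa_{ij})\Lambda_{ij}(q)\Big\}. \tag{5}$$

*(ii) Under $\text{N-IG}(\mu,\kappa)$, the vector $(SP(A_i))_{i\le d}$ has, on $(0,\infty)^d$, the density*

$$\prod_i\frac{\mu_i\,e^{-(m_i-\mu_i)^2/(2m_i)}}{(2\pi m_i^3)^{1/2}}\;\det(I+\Delta_m)^{1/2}\exp\Big\{-\sum_{i<j}\kappa_{ij}\Lambda_{ij}(m)\Big\}. \tag{6}$$

*(iii) Let now $\kappa$ be any kernel. Let $\kappa^{(r)}$ be its average over products of cells, along a refining sequence of finite partitions generating the Borel $\sigma$-field. For each $n$, the law of $(X_1,\dots,X_n)$ under $\mathcal K(\mu,\kappa^{(r)})$ converges in total variation to its law under $\mathcal K(\mu,\kappa)$. In particular, the finite-dimensional distributions converge weakly.*

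For $\kappa=0$, (6) is a product of inverse Gaussian densities. So $\text{N-IG}(\mu,0)$ is the process of [16], and we check in Section 2.4 that Definition 1.1 then gives the representation of [11].

Lijoi, Prünster and Zhang [17, Section 2.3] ask for further families on the simplex that are closed under adding coordinates. The family (5) has this property in a restricted form. Merging two cells whose kernel values to all other cells agree gives a density of the same form, with the two masses added. We do not claim closure under arbitrary mergers.

The last theorem describes the role of the kernel. Let $\Delta f(x)=\int\kappa(x,z)\{f(x)-f(z)\}P_0(dz)$ and $\bar f=f-P_0(f)$.

**Theorem 1.4.** *Let $P\sim\mathcal K(cP_0,\kappa)$.*

*(i) For fixed $P_0$ and $\kappa$, and bounded Borel functions $f_1,f_2$,*

$$\lim_{c\to\infty}c^2\operatorname{Cov}\{P(f_1),P(f_2)\}=\int\bar f_1\,(I+\Delta)^{-1}\bar f_2\;dP_0 .$$

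*(ii) For every finite partition with $P_0(A_i)>0$, the support of $(P(A_i))_i$ is the whole simplex.*

*(iii) If $P_0$ is non-atomic then, for each Borel set $A$, almost surely,*

$$\lim_{\varepsilon\downarrow0}\varepsilon\;\#\{y\in A:P\{y\}>\varepsilon^2\}=\sqrt{2/\pi}\int_A\sqrt{1+\kappa P}\;d\mu. \tag{7}$$

*(iv) Two parameter pairs with non-atomic base measures give the same law if and only if they have the same $P_0$ and their functions $c^2(1+\kappa)$ agree $P_0\otimes P_0$-almost everywhere. For non-atomic $P_0$, the prior is a species sampling model if and only if $\kappa$ is almost everywhere constant.*

For example, let $\kappa=t\,\mathbb 1_{C\times C}$ and let $A,A'\subset C$ be disjoint sets of positive measure. The limit in (i) is

$$P_0(A)P_0(A')\Big\{\frac{t}{1+tP_0(C)}-1\Big\},$$

which is positive as soon as $t\{1-P_0(C)\}>1$.

## 2 Background, auxiliary results and proofs

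### 2.1 The law of the walk

Atoms of $\mu$ can be removed as follows. Replace $\mathbb X$ by $\mathbb X\times[0,1]$ and $\mu$ by its product with Lebesgue measure, and let the kernel ignore the new coordinate. Projection onto $\mathbb X$ maps the new walk, with its jump types, to the original walk. It also maps the new recursion (1)–(3) to the original one. We may therefore assume that $\mu$ is non-atomic in Sections 2.1 and 2.2.

Write $k_e=\kappa$ if the type $e$ is hidden, and $k_e=1$ if it is a restart. If types are forgotten, the walk jumps at rate $k(x,z)L_t(dz)$, and we call it the *$(\mu,k)$-walk*. Given this walk, the types are independent, and a jump from $x$ to $z$ is a restart with probability $1/k(x,z)$. Put

$$\mathcal E(L)=\tfrac12\iint k(x,z)L(dx)L(dz).$$

**Lemma 2.1.** *Start the walk at $x_0$. Let stay $i$ have site $x_i$ and length $s_i$, and end with a jump of type $e_i$. Fix $m\ge1$ and put*

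$$D=\{x_0,\dots,x_{m-1}\},\qquad \lambda_x^2=\sum_{i<m:\,x_i=x}s_i,\qquad L=\mu+\sum_{x\in D}\lambda_x\delta_x .$$

*On each pattern of coincidences among $x_0,\dots,x_{m-1}$, the law of $(s_i,e_i,x_{i+1})_{i<m}$ is*

$$e^{\mathcal E(\mu)-\mathcal E(L)}\prod_{i<m}\frac{k_{e_i}(x_i,x_{i+1})}{2}\,ds_i\;\prod_{x\in D}\frac1{\lambda_x}\prod_{x\in D\setminus\{x_0\}}\mu(dx)\;\,L(dx_m). \tag{8}$$

*Proof.* By symmetry of $k$, the total jump rate at time $t$ is $\frac d{dt}\mathcal E(L_t)$. The survival factors therefore multiply to $e^{\mathcal E(\mu)-\mathcal E(L)}$.

A jump to a new site $x$ contributes $k_e\,\mu(dx)$. A jump to an old site contributes $k_e$ times its current mass. Passing from the real duration of a stay to its length contributes $1/(2a)$, where $a$ is the mass of the site at the end of the stay. This mass is also the mass of the site when it is next entered. The masses therefore cancel at each site, except for the last one, which leaves $1/\lambda_x$. ∎

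This is the computation used on finite graphs in [24]. It has two consequences.

First, draw $x_0$ from $P_0$, stop at the $n$th restart and integrate over its destination. The joint law of the first $n$ excursions, having $m$ stays in all, is

$$\frac{L(\mathbb X)}{c}\,e^{\mathcal E(\mu)-\mathcal E(L)}\prod_{\text{hidden jumps }x\to z}\kappa(x,z)\;\prod_{x\in D}\frac{\mu(dx)}{\lambda_x}\prod_{i<m}\frac{ds_i}2. \tag{9}$$

This expression does not depend on the order of the excursions. Hence the excursions are exchangeable, and so are their initial sites $X_n$.

Second, let $h$ be a Borel function bounded away from $0$ and $\infty$, and write $(h\otimes h)(x,z)=h(x)h(z)$. Substituting $h(x_i)^2s_i$ for $s_i$ in (8), summed over types, shows that

$$\text{the }(\mu,k)\text{-walk and the }\big(h\mu,\;k/(h\otimes h)\big)\text{-walk have the same law of sites,} \tag{10}$$

when they start at the same point.

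### 2.2 Removing the first atom

Fix $y\in\mathbb X$, and put $\phi=\kappa(\cdot,y)$ and $b=\int(1+\phi)\,d\mu$. With $N$ standard normal, draw independently

$$V=\frac{N^2}{N^2+b^2},\qquad Y'\sim b^{-1}(1+\phi)\mu. \tag{11}$$

Put $\eta=1+V\phi$, and define a measure, a kernel and a Markov transition by

$$\mu'=\frac{\eta\,\mu}{\sqrt{1-V}},\qquad \kappa'=(1-V)\frac{\kappa+V\,\phi\otimes\phi}{\eta\otimes\eta},\qquad J(z,\cdot)=\frac{\delta_z+V\phi(z)\delta_y}{\eta(z)}. \tag{12}$$

For a walk with observations $X_i$ and a bounded Borel function $f$, write $\mathsf A(f)=\limsup_n n^{-1}\sum_{i\le n}f(X_i)$.

**Lemma 2.2.** *The sites and types of the walk with parameters $(\mu,\kappa)$ started at $y$ can be generated from $(V,Y')$, further independent randomness, and the sites and types of a second walk. Given $(V,Y')$, the second walk has parameters $(\mu',\kappa')$ and starts at $Y'$. For each bounded Borel $f$, almost surely,*

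$$\mathsf A(f)=Vf(y)+(1-V)\,\mathsf A'(Jf), \tag{13}$$

*where $\mathsf A'$ refers to the second walk.*

*Proof.* **Step 1: a construction.** The odds $g=V/(1-V)=N^2/b^2$ have density $b(2\pi g)^{-1/2}e^{-b^2g/2}$. Put

$$\check k(x,z)=k(x,z)+g\,k(x,y)k(y,z),\qquad 2\beta=g^{-1}+k(y,y).$$

A *visit* to $y$ is a succession of stays at $y$ with independent exponential lengths of rate $\beta$. After each stay, a jump of type $e$ from $y$ to itself occurs with probability $k_e(y,y)/(2\beta)$. With the remaining probability $1/(2\beta g)$, the visit ends.

Given $(g,Y')$, run a $(\mu,\check k)$-walk from $Y'$. It never reaches $y$, since $\mu$ is non-atomic. Replace each of its jumps $x\to z$, independently, by one of the following:

- a direct jump of type $e$, with probability $k_e(x,z)/\check k(x,z)$;
- a jump of type $e$ to $y$, a visit, and a jump of type $e'$ to $z$, with probability $g\,k_e(x,y)k_{e'}(y,z)/\check k(x,z)$.

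Finally, prefix the path with a visit and a jump $y\to Y'$, which has type $e$ with probability $k_e(y,Y')/k(y,Y')$.

**Step 2: the constructed path has law (8).** Consider a finite path ending on arrival at a site different from $y$. Let $s$ be the total length of its stays at $y$. Write $L=L^-+\sqrt s\,\delta_y$ and $\gamma=kL^-(y)$. We compute the density of this path under the construction, given $g$.

By (8), each jump of the $(\mu,\check k)$-walk carries a factor $\check k/2$. A direct replacement turns this into $k_e/2$. A visit of total length $s'$ has density $e^{-\beta s'}/(2g)$ times a factor $k_e(y,y)/2$ for each self-jump. A replacement through $y$ therefore gives, besides the self-jump factors,

$$\frac{\check k}2\cdot\frac{g\,k_ek_{e'}}{\check k}\cdot\frac{e^{-\beta s'}}{2g}=\frac{k_e}2\,\frac{k_{e'}}2\,e^{-\beta s'}.$$

The prefix gives in the same way $(k_e/2)\,e^{-\beta s'}\mu(dY')/(gb)$. The exponential factor of the $(\mu,\check k)$-walk is

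$$\exp\{\mathcal E(\mu)-\mathcal E(L^-)-g(\gamma^2-b^2)/2\}.$$

So every jump receives its correct factor $k_e/2$, and every site other than $y$ receives its correct factor in (8). The factors that remain, apart from $e^{\mathcal E(\mu)-\mathcal E(L^-)}$, integrate against the density of $g$ to

$$e^{-k(y,y)s/2}\int_0^\infty\frac{1}{\sqrt{2\pi g^3}}\exp\Big\{-\frac s{2g}-\frac{\gamma^2g}2\Big\}dg=\frac{e^{-k(y,y)s/2-\gamma\sqrt s}}{\sqrt s}.$$

Here we used the normalization of the inverse Gaussian density. Since $\mathcal E(L)=\mathcal E(L^-)+\gamma\sqrt s+k(y,y)s/2$ and $\lambda_y=\sqrt s$, the result is exactly (8).

For each $j$, the paths stopped at their $j$th arrival outside $y$ have total probability one under the construction. The two laws therefore agree.

**Step 3: the restarts.** Ignore the lengths. The probability of a given replacement of $x\to z$, multiplied by $\check k(x,z)$, is a product of weights: $k_e$ for each jump and $1/(2\beta)$ for each stay at $y$. Summing over a run of stays at $y$ joined by hidden self-jumps gives the weight

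$$\sum_{j\ge1}\frac{\kappa(y,y)^{j-1}}{(2\beta)^j}=\frac1{g^{-1}+1}=V .$$

Replacements containing no restart thus have total weight $\kappa(x,z)+V\phi(x)\phi(z)$. The other replacements split into three parts:

- the part before the first restart, of total weight $1+V\phi(x)$;
- any number $j\ge0$ of runs at $y$ lying between two restarts, of weight $V^j$;
- the part after the last restart, which either lands at $z$, with weight $1$, or lands at $y$ and ends with a hidden jump to $z$, with weight $V\phi(z)$.

Their total weight is $h(x)h(z)$, where $h=\eta/\sqrt{1-V}$. In particular, $\check k/(h\otimes h)=1+\kappa'$.

Call a jump of the $(\mu,\check k)$-walk a restart if its replacement contains a restart. This happens independently for different jumps, with probability $1/\{1+\kappa'(x,z)\}$. By (10), the resulting sites and types are those of a walk with parameters $(\mu',\kappa')$.

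Given this second walk, each of its restarts, landing at $z$ say, independently produces a group of observations of the first walk. The group consists of $j$ copies of $y$, with probability $(1-V)V^j$, followed by one draw from $J(z,\cdot)$. The prefix contributes finitely many observations.

By the strong law for independent variables with bounded variances, the first $n$ groups contain $n/(1-V)+o(n)$ observations. The sum of $f$ over them is

$$\frac{nV}{1-V}f(y)+\sum_{i\le n}Jf(X_i')+o(n),$$

where the $X_i'$ are the observations of the second walk. The $n$th group has size $o(n)$, so (13) follows. ∎

### 2.3 Proof of Theorem 1.2

**Part (i).** We may take $\mu$ non-atomic. Exchangeability was proved in (9). Let $P$ be the directing measure, so that $P(f)=\mathsf A(f)$ almost surely and $\mathbb EP=P_0$.

Iterate (11)–(12), starting from $(\mu_1,\kappa_1)=(\mu,\kappa)$ and $Y_1\sim P_0$. This defines $\phi_n,b_n,V_n,\eta_n,J_n$ and $(\mu_{n+1},\kappa_{n+1},Y_{n+1})$. For the moment, define

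$$R_n=\prod_{j\le n}(1-V_j),\qquad p_n=V_nR_{n-1},\qquad Q_n=\delta_{Y_n}J_{n-1}\cdots J_1 .$$

Applying Lemma 2.2 $m$ times gives a coupling in which

$$\Big|P(f)-\sum_{n\le m}p_nQ_n(f)\Big|\le R_m\|f\|. \tag{14}$$

We check that these variables follow Definition 1.1. Put $H_n=\prod_{j<n}\eta_j$ and $Q_n^z=\delta_zJ_{n-1}\cdots J_1$. Then $\mu_n=R_{n-1}^{-1/2}H_n\mu$. By (12),

$$H_{n+1}(x)\kappa_{n+1}(x,z)=(1-V_n)\int H_n(x)\kappa_n(x,u)\,J_n(z,du).$$

Induction gives $H_n(x)\kappa_n(x,z)=R_{n-1}\,\kappa Q_n^z(x)$. At $z=Y_n$ this reads $H_n\phi_n=R_{n-1}\,\kappa Q_n$. Consequently

$$H_n=1+\sum_{j<n}p_j\,\kappa Q_j,\qquad (1+\phi_n)\mu_n=R_{n-1}^{-1/2}\,(k\Pi_n)\,\mu. \tag{15}$$

Thus $b_n^2=B_n^2/R_{n-1}$, and (11) gives the rules for $V_n$ and $Y_{n+1}$ in Definition 1.1. Finally, the definition of $J_n$ gives

$$H_{n+1}(z)Q_{n+1}^z=H_n(z)Q_n^z+p_n\,\kappa Q_n(z)\,Q_n .$$

Summing this identity and taking $z=Y_n$ gives the formula for $Q_n$ in (1).

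By (4), $R_m\to0$. So (14) shows that $P(f)$ has the same law as the integral of $f$ under (3), for every bounded Borel $f$. Hence $P\sim\mathcal K(\mu,\kappa)$. The convergence of $L_t$ is proved together with part (ii).

**Part (ii).** Given $\mathcal F_n$, the future is a walk with parameters $(L_{\tau_n},\kappa)$, started from the normalized base measure. The measure $P$ is the limiting empirical measure of its observations. Part (i), which holds for base measures with atoms, gives the assertion.

It follows that $L_{\tau_n}(A)/(c+\tau_n)=\mathbb E\{P(A)\mid\mathcal F_n\}$, and this converges to $P(A)$. Since $\tau_{n+1}/\tau_n\to1$, the convergence holds along all times.

For part (iii) we need a comparison that will be used again. Given a probability measure $\nu$, the *Markov excursion from $\nu$* starts from $\nu$, jumps at rate $\kappa(x,z)\nu(dz)$ and is killed at rate one.

**Lemma 2.3.** *For any $\mu=cP_0$, the path $(\xi_{u/c})_{u<c\tau_1}$ can be coupled with the Markov excursion from $\nu$ so that they differ with probability at most $\|k\|(\|P_0-\nu\|+c^{-2})$.*

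*Proof.* The rescaled walk has jump rates $k_e(x,z)\{P_0+c^{-2}\int_0^u\delta_{\xi_{v/c}}dv\}(dz)$. The initial sites can be made to differ with probability at most $\|P_0-\nu\|$. While the paths agree, couple their jumps and killing times. They then separate at rate at most $\|\kappa\|\,\|P_0-\nu\|+\|k\|u/c^2$. Integrate this rate against the survival probability $e^{-u}$. ∎

**Part (iii).** Put $\nu_n=L_{\tau_n}/(c+\tau_n)$. For $n\ge j$, part (ii) gives $\nu_n\{X_j\}=\mathbb E(P\{X_j\}\mid\mathcal F_n)$, which converges to $P\{X_j\}$. The measure $P$ is discrete, and all its atoms occur among the $X_j$. Hence $\|\nu_n-P\|\to0$.

By Lemma 2.3, the conditional law of the next excursion given $\mathcal F_n$, with time multiplied by $c+\tau_n$, converges to that of the Markov excursion from $P$. A stay at $x$ of rescaled duration $u$ has length $2P\{x\}u+o(1)$. The predictive laws of the excursions therefore converge weakly to the law described in (iii). The excursions are exchangeable, so this limit is their directing measure. It is a function of $P$, which proves (iii). ∎

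### 2.4 Finite-dimensional distributions

We use the following result of Sabot and Tarrès [23], as stated in [24, Theorem 2]. Consider a process on $\{1,\dots,d\}$ that starts at $l$ and jumps from $i$ to $j\ne i$ at rate $k_{ij}L_t(j)$. Here $k_{ij}=k_{ji}>0$, and $L_t(j)$ is $\mu_j>0$ plus the time spent at $j$. Then the limits $u_i=\lim_t\log\{L_t(i)/L_t(l)\}$ exist, and $(u_i)_{i\ne l}$ has density

$$\frac{\prod_{i\ne l}\mu_i}{(2\pi)^{(d-1)/2}}\;e^{-\sum_iu_i}\;\mathcal T(e^u)^{1/2}\exp\Big\{-\sum_{i<j}k_{ij}\Lambda_{ij}(e^u)\Big\}. \tag{16}$$

In this formula $u_l=0$, and $\mathcal T(q)=\sum_T\prod_{\{i,j\}\in T}k_{ij}q_iq_j$, with the sum taken over the spanning trees of the complete graph.

*Proof of Theorem 1.3.* **(i)** The index of the cell containing $\xi_t$ is such a process, with $k_{ij}=1+\kappa_{ij}$. It starts at $l$ with probability $\mu_l/c$. By Theorem 1.2(i), $e^{u_i}=q_i/q_l$, where $q_i=P(A_i)$.

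The Jacobian of this change of variables is $\prod_iq_i^{-1}$. The function $\mathcal T$ is homogeneous of degree $2(d-1)$, and $\Lambda_{ij}$ of degree zero. So (16) becomes

$$\frac{q_l}{\mu_l}\,\frac{\prod_i\mu_iq_i^{-2}}{(2\pi)^{(d-1)/2}}\;\mathcal T(q)^{1/2}\exp\Big\{-\sum_{i<j}k_{ij}\Lambda_{ij}(q)\Big\}.$$

Averaging over $l$ replaces $q_l/\mu_l$ by $1/c$.

It remains to show that $\mathcal T(q)=\det(I+\Delta_q)\prod_iq_i$. Give the edge $\{i,j\}$ conductance $\kappa_{ij}q_iq_j$, and join an extra vertex to each $i$ with conductance $q_i$. The Laplacian minor obtained by deleting the extra vertex is $\det(I+\Delta_q)\prod_iq_i$. Now delete vertex $d$ instead, and take the Schur complement at the extra vertex, whose pivot is $\sum_iq_i=1$. This gives a Laplacian minor for the conductances $k_{ij}q_iq_j$, which equals $\mathcal T(q)$. The two minors are equal by the matrix-tree theorem.

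**(ii)** In (5), replace $(\mu,\kappa,q)$ by $(S^{-1/2}\mu,S\kappa,m/S)$, where $S=\sum_im_i$. Multiply by the density of $S$ and the Jacobian $S^{1-d}$. The powers of $S$ cancel, and the determinant becomes $\det(I+\Delta_m)$. The exponent takes the form in (6) because

$$\frac1S\sum_{i<j}\Lambda_{ij}(m)+\frac{(S-c)^2}{2S}=\sum_i\frac{(m_i-\mu_i)^2}{2m_i}.$$

**(iii)** Martingale convergence gives $\kappa^{(r)}\to\kappa$ almost everywhere for $\mu\otimes\mu$, and the kernels are uniformly bounded. Lift to a non-atomic space as in Section 2.1. Hidden self-jumps affect neither $L_t$ nor the observations, so we may then set all kernels to zero on the diagonal.

The densities (9) now converge almost everywhere, and Scheffé's lemma gives convergence in total variation. All joint moments of the variables $P(A)$ converge as a result, and hence so do the finite-dimensional distributions. ∎

We can now recover [11]. Under $\text{N-IG}(\mu,0)$ we have $Q_n=\delta_{Y_n}$, the $Y_n$ are independent with law $P_0$, and $G_n=SR_{n-1}/c^2$. Write $\mathrm{GIG}(a,b,p)$ for the law with density proportional to $x^{p-1}e^{-(ax+b/x)/2}$. Then $G_1\sim\mathrm{GIG}(c^2,1,-1/2)$. The likelihood of $G_1=x$ given $V_1,\dots,V_{n-1}$ is proportional to

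$$x^{-(n-1)/2}\exp\{-(R_{n-1}^{-1}-1)/(2x)\}.$$

Therefore

$$G_n\mid V_1,\dots,V_{n-1}\sim\mathrm{GIG}\big(c^2/R_{n-1},\,1,\,-n/2\big),\qquad V_n=\frac{G_n}{G_n+Z_n},$$

which is the main result of [11].

### 2.5 Proof of Theorem 1.4

**(i)** By Theorem 1.2 and the prediction rule,

$$\operatorname{Cov}\{P(f_1),P(f_2)\}=\mathbb E\{\bar f_1(X_1)\bar f_2(X_2)\}=\mathbb E\Big\{\frac{\bar f_1(\xi_0)}{c+\tau_1}\int_0^{\tau_1}\bar f_2(\xi_t)\,dt\Big\}. \tag{17}$$

Multiply by $c^2$ and rescale time by $c$. The variable $c\tau_1$ is stochastically smaller than a standard exponential, which gives uniform integrability. By Lemma 2.3 with $\nu=P_0$, the limit is

$$\int\bar f_1\Big(\int_0^\infty e^{-u}e^{-u\Delta}\bar f_2\,du\Big)dP_0 .$$

The inner integral is $(I+\Delta)^{-1}\bar f_2$.

**(ii)** Formula (17) also gives $\operatorname{Var}P(A)\le c^{-2}$ for every base measure of mass $c$. Fix an interior point $q$ of the simplex and a large $t$. With positive probability, for each $i\le d$ the $i$th excursion starts in $A_i$, has no hidden jump, and has real duration within $1$ of $tq_i$.

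On this event, Theorem 1.2(ii) shows that the conditional mean of $(P(A_i))_i$ given $\mathcal F_d$ is $q+O(1/t)$, and that the conditional variances are $O(t^{-2})$. Chebyshev's inequality shows that every neighbourhood of $q$ has positive probability.

**(iii)** Use the representation (3). Put $H=1+\kappa P$ and $B=\int H\,d\mu$. The functions $H_n$ of (15) and $k\Pi_n$ converge uniformly to $H$, and $B_n\to B$. By (4) and the strong law, $nR_n\to B^2$. Hence

$$p_n=R_{n-1}R_nN_n^2/B_n^2\sim N_n^2B^2/n^2 .$$

The $Y_n$ are distinct. By (1), $Q_n\{Y_n\}=1/H_n(Y_n)$, and for $m>n$,

$$Q_m\{Y_n\}\le\|\kappa\|\sum_{j<m}p_jQ_j\{Y_n\}.$$

It follows that

$$\frac{p_n}{H_n(Y_n)}\le P\{Y_n\}\le e^{\|\kappa\|R_n}\frac{p_n}{H_n(Y_n)}.$$

Put $U_n=\mathbb 1_A(Y_n)\,n\sqrt{P\{Y_n\}}$. Then

$$U_n=\{1+o(1)\}\,\mathbb 1_A(Y_n)\,|N_n|\,B\,H(Y_n)^{-1/2},$$

and the count in (7) is $\#\{n:U_n>n\varepsilon\}$.

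The conditional law of $(Y_n,N_n)$ given the earlier steps converges in total variation to the product of $B^{-1}H\mu$ and the standard normal law. Apply the strong law for bounded martingale differences with $B_m,H_m$ in place of $B,H$, and then let $m\to\infty$. This shows that, almost surely, the empirical distribution of $U_1,\dots,U_n$ converges weakly to the law $F$ of $\mathbb 1_A(Y)|N|BH(Y)^{-1/2}$, where $(Y,N)$ has that product law. The mean of $F$ is the right-hand side of (7).

Splitting the range of $n\varepsilon$ into short intervals gives, for each $C>0$,

$$\varepsilon\,\#\{n\le C/\varepsilon:U_n>n\varepsilon\}\longrightarrow\int_0^CF(u,\infty)\,du .$$

Almost surely, $U_n$ is bounded by a constant multiple of $|N_n|$, so the averages of $U_n^2$ are bounded. Markov's inequality on dyadic blocks then bounds the contribution of $n>C/\varepsilon$ by $O(1/C)$, uniformly in small $\varepsilon$. Letting $C\to\infty$ proves (7).

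**(iv)** We first show that, for bounded $f$,

$$P(f)=0\ \text{ almost surely}\quad\Longrightarrow\quad f=0\quad P_0\text{-almost everywhere}. \tag{18}$$

Indeed, the hypothesis gives $\mu(f)=0$ and, by Theorem 1.2(ii), $L_{\tau_1}(f)=0$. Given $X_1$, the first excursion has no hidden jump with positive probability. On that event $\tau_1f(X_1)=0$, which proves (18).

Suppose that $(\mu,\kappa)$ and $(\tilde\mu,\tilde\kappa)$ give the same law. Their means agree, so they share $P_0$. Apply (7) to a countable generating algebra. It gives $c^2kP=\tilde c^2\tilde kP$ almost everywhere, almost surely. By Fubini's theorem and (18), $c^2k=\tilde c^2\tilde k$ almost everywhere.

Conversely, changing the kernel on a null set does not change the law, by (9) with the diagonal set to zero. Multiplying $\mu$ by a constant $h$ and dividing $k$ by $h^2$ only changes the time scale of the walk. It therefore preserves $P=\lim_tL_t/L_t(\mathbb X)$.

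In particular, a constant kernel can be replaced by the zero kernel, and then (3) is a species sampling model. Conversely, in a species sampling model the proportion of atoms larger than $\varepsilon^2$ that lie in $A$ tends to $P_0(A)$. By (7), the function $\kappa P$ is then almost everywhere constant, almost surely. By (18), $\kappa(x,\cdot)=\kappa(x',\cdot)$ almost everywhere, for almost every pair $(x,x')$. Symmetry now makes $\kappa$ almost everywhere constant. ∎

## 3 Concluding remarks

The posterior given the observations alone is an explicit mixture. Let $\mu$ be non-atomic, and let $m_x$ be the number of stays at $x$ in the first $n$ excursions. Integrate (9) over the individual lengths, keeping their sum at each site fixed. The joint law of the paths and the masses $\lambda_x$ is

$$\frac{L(\mathbb X)}c\,e^{\mathcal E(\mu)-\mathcal E(L)}\prod_{\text{hidden jumps }x\to z}\kappa(x,z)\;\prod_{x\in D}\frac{(\lambda_x^2/2)^{m_x-1}}{(m_x-1)!}\,d\lambda_x\,\mu(dx),$$

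where $L=\mu+\sum_{x\in D}\lambda_x\delta_x$. This plays the role of the exchangeable partition probability function, for every kernel.

Fixing the initial sites at $X_1,\dots,X_n$ and normalizing gives the conditional law of $L$. The posterior of $P$ is the average of $\mathcal K(L,\kappa)$ under this law. Parts (ii) and (iii) of Theorem 1.2 are the two full conditional distributions of the corresponding data augmentation scheme. Definition 1.1 simulates the first of them to any prescribed accuracy in total variation.

The results have some limits. The kernel is assumed bounded, and the elementary densities require it to be constant between cells. We have not studied the mixing of the augmentation scheme or the frequentist behaviour of the posterior. The proof of Lemma 2.2 depends on the inverse Gaussian integral, and we do not know whether a similar family exists for stable indices other than $1/2$.

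## References

[1] Aldous, D. (1991). The continuum random tree. I. *Ann. Probab.* **19**, 1–28.

[2] Aldous, D. and Pitman, J. (1998). The standard additive coalescent. *Ann. Probab.* **26**, 1703–1726.

[3] Bacallado, S., Favaro, S. and Trippa, L. (2013). Bayesian nonparametric analysis of reversible Markov chains. *Ann. Statist.* **41**, 870–896.

[4] Blackwell, D. and MacQueen, J. B. (1973). Ferguson distributions via Pólya urn schemes. *Ann. Statist.* **1**, 353–355.

[5] Cerquetti, A. (2026). On two overlooked stick-breaking constructions of the normalized inverse Gaussian process. arXiv:2606.19306.

[6] Davis, B. and Volkov, S. (2002). Continuous time vertex-reinforced jump processes. *Probab. Theory Related Fields* **123**, 281–300.

[7] Disertori, M., Merkl, F. and Rolles, S. W. W. (2022). The non-linear supersymmetric hyperbolic sigma model on a complete graph with hierarchical interactions. *ALEA* **19**, 1629–1648.

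[8] Disertori, M., Merkl, F. and Rolles, S. W. W. (2024). Restrictions of some reinforced processes to subgraphs. Preprint.

[9] Disertori, M., Spencer, T. and Zirnbauer, M. R. (2010). Quasi-diffusion in a 3D supersymmetric hyperbolic sigma model. *Comm. Math. Phys.* **300**, 435–486.

[10] Favaro, S., Lijoi, A., Nava, C., Nipoti, B., Prünster, I. and Teh, Y. W. (2016). On the stick-breaking representation for homogeneous NRMIs. *Bayesian Anal.* **11**, 697–724.

[11] Favaro, S., Lijoi, A. and Prünster, I. (2012). On the stick-breaking representation of normalized inverse Gaussian priors. *Biometrika* **99**, 663–674.

[12] Ferguson, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1**, 209–230.

[13] Gil-Leyva, M. F., Lijoi, A., Mena, R. H. and Prünster, I. (2026). Markov stick-breaking processes. arXiv:2601.16561.

[14] Lenk, P. J. (1988). The logistic normal distribution for Bayesian, nonparametric, predictive densities. *J. Amer. Statist. Assoc.* **83**, 509–516.

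[15] Letac, G. and Wesołowski, J. (2020). Multivariate reciprocal inverse Gaussian distributions from the Sabot–Tarrès–Zeng integral. *J. Multivariate Anal.* **175**, 104559.

[16] Lijoi, A., Mena, R. H. and Prünster, I. (2005). Hierarchical mixture modeling with normalized inverse-Gaussian priors. *J. Amer. Statist. Assoc.* **100**, 1278–1291.

[17] Lijoi, A., Prünster, I. and Zhang, J. (2026). Ferguson's Dirichlet process breakthrough: a lasting legacy. arXiv:2606.24519.

[18] Lupu, T., Sabot, C. and Tarrès, P. (2020). Fine mesh limit of the VRJP in dimension one and Bass–Burdzy flow. *Probab. Theory Related Fields* **177**, 55–90.

[19] Paisley, J., Wang, C. and Blei, D. M. (2012). The discrete infinite logistic normal distribution. *Bayesian Anal.* **7**, 997–1034.

[20] Perman, M., Pitman, J. and Yor, M. (1992). Size-biased sampling of Poisson point processes and excursions. *Probab. Theory Related Fields* **92**, 21–39.

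[21] Pitman, J. (2003). Poisson–Kingman partitions. In *Science and Statistics: A Festschrift for Terry Speed*, IMS Lecture Notes Monogr. Ser. **40**, 1–34.

[22] Rapenne, V. and Sabot, C. (2023). A continuous random operator associated with the vertex reinforced jump process on the circle and the real line. arXiv:2308.01120.

[23] Sabot, C. and Tarrès, P. (2015). Edge-reinforced random walk, vertex-reinforced jump process and the supersymmetric hyperbolic sigma model. *J. Eur. Math. Soc.* **17**, 2353–2378.

[24] Sabot, C., Tarrès, P. and Zeng, X. (2017). The vertex reinforced jump process and a random Schrödinger operator on finite graphs. *Ann. Probab.* **45**, 3967–3986.

[25] Sabot, C. and Zeng, X. (2019). A random Schrödinger operator associated with the vertex reinforced jump process on infinite graphs. *J. Amer. Math. Soc.* **32**, 311–349.

[26] Sariev, H. and Savov, M. (2024). Characterization of exchangeable measure-valued Pólya urn sequences. *Electron. J. Probab.* **29**.

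[27] Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statist. Sinica* **4**, 639–650.
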